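\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Ev}{\mathbb{E}_{\mathrm{val}}}
\newcommand{\Et}{\mathbb{E}_{\mathrm{tr}}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\pool}[1]{\|#1\|_{\mathrm{pool}}}
\newcommand{\gh}[1]{\|#1\|_{\mathrm{gh}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{algo}{Algorithm}

\title{An Elementary Proof of Variance-Based Regret\\ for Policy Learning with Continuous Actions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the variance-based regret theorem of Demirer, Syrgkanis, Lewis and Chernozhukov for doubly robust policy learning with continuous actions. The only exponential inequality used is Hoeffding's inequality for random signs. The proof needs no Talagrand-type concentration, contraction principle, local Rademacher complexity or general theory of orthogonal losses. It applies to every value of the algorithm's regularization threshold, and to plain empirical risk minimization. Our bound holds in finite samples and keeps the lower order terms that the original proof discards. We show that it implies the original statement in the regime where those terms are of lower order, and that some such term is necessary in general.
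\end{abstract}

\section{Introduction}

We revisit the problem, studied by Demirer, Syrgkanis, Lewis and Chernozhukov \cite{DSLC}, of learning a policy with continuous actions from logged data. The data are $n$ independent copies of $x=(y,a,z)$, consisting of an outcome, an action and a context, with
\begin{equation}\label{eq:model}
\E[y\mid a,z]=\langle\theta_0(z),\phi(a,z)\rangle .
\end{equation}
The feature map $\phi$ is known, while $\theta_0$ and the logging policy are not. A policy $\pi$ in a class $\Pi$ has value $V(\pi)=\E\langle\theta_0(z),\phi(\pi(z),z)\rangle$ and regret $R(\pi)=V(\pi_*)-V(\pi)$, where $\pi_*$ maximizes $V$ over $\Pi$.

The algorithm of \cite{DSLC} runs empirical risk minimization (ERM) on a doubly robust objective twice, producing a preliminary policy $\pi_1$ and a final policy $\pi_2$. Their main result \cite[Theorem 1]{DSLC} is that, with probability $1-\delta$,
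\begin{equation}\label{eq:orig}
R(\pi_2)=O\Big(\kappa\big(\sqrt{V_2^0}\big)+\sqrt{V_2^0\log(1/\delta)/n}+h_{n,\delta}^2\Big),
\end{equation}
and that
\begin{equation}\label{eq:orig-exp}
\E R(\pi_2)=O\Big(\kappa\big(\sqrt{V_2^0}\big)+\sqrt{V_2^0/n}+h_n^2\Big).
\end{equation}
Here $\kappa$ is an entropy integral, and $V_2^0$ is the largest variance of the difference between the oracle scores of two nearly optimal policies. The numbers $h_{n,\delta}^2$ and $h_n^2$ bound the mean squared error of the nuisance estimates, with probability $1-\delta/2$ and in expectation respectively.

\paragraph{Main contributions.}
The proof in \cite{DSLC} imports three results from \cite{FS}: a localized concentration inequality, a regret bound for constrained ERM, and a theorem on orthogonal losses. It introduces the best policy for the estimated objective, shows that this policy survives the validation step, and places all surviving policies in a slice of small regret. It then transfers the slice, the variance and the entropy integral from the estimated nuisances to the true ones. We replace these steps, and the imported results, by three observations.
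\begin{enumerate}
\item The final policy can be compared with $\pi_1$, which always survives validation, and $\pi_1$ can be compared with $\pi_*$. Nothing else about the set of surviving policies is needed.
\item In a chaining argument, the variance matters only at the coarsest cover. There it is controlled by applying Hoeffding's inequality to the squares of the cover elements. One union bound then proves a uniform Bernstein inequality.
\item The scale of that cover need not match the variance. The nuisance error therefore never enters the upper limit of the entropy integral, and one algebraic identity accounts for it.
\end{enumerate}
The complete proof is in Appendices~\ref{app:nuisance} and~\ref{app:main}.

\paragraph{Lower order terms.}
The derivation of \eqref{eq:orig} in \cite[Appendix B]{DSLC} treats the variance as a constant and discards a term of the form $(\text{entropy}+\log(1/\delta))/n$. Theorem~\ref{thm:main} keeps this term and holds for every $n$ and every value of the variance. We recover \eqref{eq:orig} and \eqref{eq:orig-exp} from it in Section~\ref{sec:theory}. When the variance is allowed to vanish, these two displays are false if read literally (Examples~\ref{ex:rem} and~\ref{ex:exp}).

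\paragraph{Mis-specification.}
We use \eqref{eq:model} only through the normal equations
\begin{equation}\label{eq:normal}
\E\big[\phi(a,z)\,(y-\langle\theta_0(z),\phi(a,z)\rangle)\mid z\big]=0 .
\end{equation}
As in \cite{DSLC}, the results therefore cover a mis-specified model, with $\theta_0(z)$ the conditional least squares coefficient.

\paragraph{Related Literature.}
Localizing ERM to a set of small excess risk is a standard idea \cite{Kol}. It was used for doubly robust policy learning by \cite{AW}, and \cite{LC} gives related asymptotic results. The usual way to implement it combines a concentration inequality of Talagrand type with a local maximal inequality \cite{GK,VW}. The proof of the latter in \cite{VW} applies the contraction principle and then solves an implicit inequality for the empirical radius of the class. A recent account of this approach, including nuisance components, is \cite{vdL}.

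The devices in our Lemma~\ref{lem:bernstein} are classical, and we do not claim this type of inequality as new. The ghost sample is due to \cite{VC}, its removal by Chebyshev's inequality follows \cite[Chapter II]{Pol}, and chaining is due to \cite{Dud}. Our treatment of the coarsest cover is a form of Le Cam's square root trick; see \cite{GZ} and \cite[Chapter II]{Pol}. The closest arguments we know are those of \cite{Pan,AB}, which chain on a double sample to obtain variance-dependent bounds, and \cite[Lemma 21]{LHJ}, which proves a uniform Bernstein inequality by random swaps and a tuned exponential moment. Other ghost-sample proofs of Bernstein-type bounds use sup-norm covers \cite{MP} or subgraph shatter coefficients \cite{Por}. Finally, the product formula for the bias in Appendix~\ref{app:nuisance} appears in \cite[Appendix E]{DSLC}, where it serves to prove double robustness.

\section{Doubly Robust Off-Policy Evaluation}\label{sec:dr}

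Abbreviate $\phi=\phi(a,z)$ and let $\Sigma_0(z)=\E[\phi\phi^T\mid z]$. Given estimates $\hat\theta,\hat\Sigma$ computed on a separate sample $S_1$, the doubly robust score of \cite{DSLC} is
\[
v_{DR}(x;\pi)=\langle\theta_{DR}(x),\phi(\pi(z),z)\rangle,\qquad
\theta_{DR}(x)=\hat\theta(z)+\hat\Sigma(z)^{-1}\phi\,\big(y-\langle\hat\theta(z),\phi\rangle\big).
\]
The oracle versions $v^0_{DR}$ and $\theta^0_{DR}$ use $\theta_0,\Sigma_0$ in place of the estimates. By \eqref{eq:normal}, $\E v^0_{DR}(x;\pi)=V(\pi)$. For a function $f$ of $x$, both $\E f$ and $\|f\|_2=(\E f^2)^{1/2}$ refer to a fresh observation, with the data held fixed. We measure the nuisance error by
\[
\chi^2=\max\big\{\E\|\hat\theta(z)-\theta_0(z)\|^2,\ \E\|\hat\Sigma(z)-\Sigma_0(z)\|_{Fro}^2\big\}.
\]

\begin{assumption}\label{as:bdd}
The outcome $y$, the feature map $\phi$, the vectors $\theta_0,\hat\theta$ and the matrices $\Sigma_0^{-1},\hat\Sigma^{-1}$ are uniformly bounded in norm by a constant $B$.
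\end{assumption}

We write $\lesssim$ for an inequality up to a factor that depends only on $B$. Like \cite{DSLC}, we assume that the maximizers below exist and that the events below are measurable.

\begin{lemma}[Nuisance Error]\label{lem:nuisance}
Under Assumption~\ref{as:bdd}, every $\pi\in\Pi$ satisfies $|v_{DR}(x;\pi)|+|v^0_{DR}(x;\pi)|\lesssim1$ and
\[
|\E v_{DR}(x;\pi)-V(\pi)|\lesssim\chi^2,\qquad
\|v_{DR}(\cdot;\pi)-v^0_{DR}(\cdot;\pi)\|_2\lesssim\chi .
\]
\end{lemma}

The proof is in Appendix~\ref{app:nuisance}. Assumption~\ref{as:bdd} makes explicit the regularity invoked in \cite[Appendix B]{DSLC}, where the scores are taken to be bounded, to have bounded second derivatives in the nuisances, and to be Lipschitz in the nuisances. The three bounds of the lemma correspond to these three properties, and we use the assumption only through them.

\section{Theoretical Analysis}\label{sec:theory}

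We split the data by repeated halving, so that $n=4m$.\footnote{Validation and training samples of any size $m\in[cn,n/2]$ affect only the constants. Given $2m$ points, repeat each at least $\lfloor n/2m\rfloor$ times to get $n$ points. An $\epsilon$-cover on these is a $\sqrt2\,\epsilon$-cover on the original points.} The sample $S_1$ has $2m$ points. The validation and training samples have $m$ points each, and their averages are denoted by $\Ev$ and $\Et$.

\begin{algo}[Out-of-Sample Regularized ERM \cite{DSLC}]\label{alg}
Fix a threshold $\mu_n\ge0$.
\begin{enumerate}
\item Compute $\hat\theta$ and $\hat\Sigma$ from $S_1$.
\item Let $\pi_1$ maximize $\Ev v_{DR}(x;\pi)$ over $\Pi$.
\item Set $\Pi_2=\{\pi\in\Pi:\Ev[v_{DR}(x;\pi_1)-v_{DR}(x;\pi)]\le\mu_n\}$.
\item Return a maximizer $\pi_2$ of $\Et v_{DR}(x;\pi)$ over $\Pi_2$.
\end{enumerate}
\end{algo}

\paragraph{Regret bound.}
Let $\cF_\Pi=\{v_{DR}(\cdot;\pi):\pi\in\Pi\}$ and $r=\sup_{f\in\cF_\Pi}\|f\|_2$. Let $H(\epsilon)$ be the logarithm of the $\epsilon$-covering number of $\cF_\Pi$ in the empirical $L^2$ norm, maximized over all lists of $n$ points. The entropy integral is
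\[
\kappa(q)=\inf_{0<\alpha\le q}\Big\{4\alpha+10\int_\alpha^q\sqrt{H(\epsilon)/n}\,d\epsilon\Big\},\qquad \kappa(0)=0 .
\]
Since $H$ is nonincreasing,
\begin{equation}\label{eq:kappa}
\kappa(q)\ge q\min\big\{1,\sqrt{H(q)/n}\big\}\qquad\text{and}\qquad \kappa(cq)\le c\,\kappa(q)\quad\text{for }c\ge1 .
\end{equation}
The quantities $r$ and $H$ depend on $S_1$. They may be replaced throughout by nonrandom upper bounds, with $H$ nonincreasing. Finally, define the regret slice and its oracle variance by
\[
\Pi_*(\epsilon)=\{\pi\in\Pi:R(\pi)\le\epsilon\},\qquad
W(\epsilon)=\sup_{\pi,\pi'\in\Pi_*(\epsilon)}\Var\big(v^0_{DR}(x;\pi)-v^0_{DR}(x;\pi')\big).
\]

\begin{theorem}[Finite-Sample Variance-Based Regret]\label{thm:main}
Under Assumption~\ref{as:bdd} there is a constant $K=K(B)$ with the following property. Let $0<\delta\le1/2$,
\[
\epsilon_n\ge K\Big(\kappa(r)+r\sqrt{\log(1/\delta)/n}\Big),\qquad V_2^0=W(\epsilon_n),
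\]
and let $s>0$ satisfy $s^2\ge V_2^0$. Run Algorithm~\ref{alg} with any $\mu_n\ge0$, and put $M=\max\{R(\pi_1),R(\pi_2)\}$.
\begin{enumerate}
\item[(i)] Conditionally on $S_1$, with probability at least $1-\delta/2$,
\[
M\lesssim\kappa(s)+s\sqrt{\frac{\log(1/\delta)}{n}}+\chi^2+\frac{H(s)+\log(1/\delta)}{n}.
\]
\item[(ii)] If also $s^2\ge\delta r^2$, then
\[
\E[M\mid S_1]\lesssim\kappa(s)+\frac{s}{\sqrt n}+\chi^2+\frac{H(s)+1}{n}.
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:main}. The bound covers $\pi_1$, which is plain ERM, so the regularization step is not needed for this guarantee. Also, the width of the slice need not grow with the nuisance error.

\paragraph{Recovering the original statement.}
In \cite{DSLC}, $\mu_n$ has order $\kappa(r)+r\sqrt{\log(1/\delta)/n}$ and $\epsilon_n$ is a sufficiently large multiple of $\mu_n+h_{n,\delta}^2$. This choice is admissible in Theorem~\ref{thm:main}. Take $s=\sqrt{V_2^0}\lesssim1$ and suppose that
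\begin{equation}\label{eq:regime}
H(s)+\log(1/\delta)\le ns^2 .
\end{equation}
Then \eqref{eq:kappa} gives
\[
\frac{H(s)+\log(1/\delta)}{n}\le s\sqrt{\frac{H(s)+\log(1/\delta)}{n}}\lesssim\kappa(s)+s\sqrt{\frac{\log(1/\delta)}{n}},
\]
so the last term in (i) is absorbed. The last term in (ii) is absorbed in the same way. A union bound with the event $\chi\le h_{n,\delta}$ now yields \eqref{eq:orig}. If $\delta r^2\le V_2^0$, averaging (ii) over $S_1$ yields \eqref{eq:orig-exp}, with $r$ and $H$ nonrandom as that display presupposes. The constants do not depend on $V_2^0$.

Condition \eqref{eq:regime} is automatic in the regime of the original proof, where $\kappa(q)\to0$ for each fixed $q$ \cite[Assumption 1]{DSLC} and $V_2^0\ge w$ for some constant $w>0$. Indeed, \eqref{eq:kappa} then gives $H(s)/n\le H(\sqrt w)/n\to0$, so \eqref{eq:regime} holds for each $\delta$ once $n$ is large.

For a fixed distribution and policy class in this regime, meaning that $w=\lim_{\epsilon\downarrow0}W(\epsilon)>0$, the restriction $\delta r^2\le V_2^0$ also disappears. Since $\mu_n$ is arbitrary, we may analyze the same run of the algorithm with $\delta'=1/n$ and $\epsilon_n'=K(\kappa(r)+r\sqrt{\log(n)/n})\to0$. For large $n$ we have $2V_2^0\ge2w\ge\max\{W(\epsilon'_n),r^2/n\}$. Part (ii) with $s^2=2V_2^0$, together with \eqref{eq:kappa}, then gives \eqref{eq:orig-exp} for every $\delta$.

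\medskip
The examples below concern what happens when the variance is small.

\begin{example}[VC Classes]
Suppose that $H(\epsilon)\lesssim d\log(2+1/\epsilon)$ with $d\ge1$, as for a bounded VC-subgraph class of dimension $d$. With $s=\max\{\sqrt{V_2^0},1/n\}$, part (i) gives
\[
R(\pi_2)\lesssim s\sqrt{\frac{d\log(2+1/s)+\log(1/\delta)}{n}}+\frac{d\log n+\log(1/\delta)}{n}+\chi^2 .
\]
At $V_2^0=0$ this is the fast rate of order $\log(n)/n$ discussed in \cite{DSLC}, plus the nuisance error.
\end{example}

\begin{example}[A Remainder Is Necessary]\label{ex:rem}
Let the action space be $[-1,1]$. Let $z$ be uniform on $[0,1]$, let the logged action $a$ be an independent random sign, and let $y=\phi(a,z)=a$. Use the exact nuisances $\hat\theta=\hat\Sigma=1$, so that $\chi=0$ and $v_{DR}(x;\pi)=\pi(z)$. Consider the policies $\pi^u(z)=1\{z=u\}-u$ for $u\in[0,1]$. At most $\epsilon^{-2}$ values of $u$ have empirical mass above $\epsilon^2$, so $H(\epsilon)\lesssim\log(2+1/\epsilon)$. Moreover $R(\pi^u)=u$, $r=1$ and $V_2^0=0$. The right side of \eqref{eq:orig} is therefore zero.

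For large $n$ the threshold of \cite{DSLC} exceeds $2/m$, so almost surely $\Pi_2$ contains every $\pi^u$ with $u\le1/m$. If the smallest training context $Z$ is below $1/m$, then $\pi_2=\pi^Z$. Hence $R(\pi_2)>2/n$ on the event $1/(2m)<Z<1/m$, whose probability tends to $e^{-1/2}-e^{-1}>0.2$.
\end{example}

\begin{example}[Expected Regret at a Fixed Confidence Level]\label{ex:exp}
The condition $s^2\ge\delta r^2$ cannot simply be deleted from (ii). In the previous model, let $z$ be a random sign instead, and let $\Pi$ consist of the two policies $0$ and $z/2-c/\sqrt n$. For fixed $\delta$ the slice of \cite{DSLC} has width $O(n^{-1/2})$, so $V_2^0=0$ when the constant $c$ is large. By the central limit theorem, the second policy wins on both samples with probability bounded away from zero. The expected regret thus has order $n^{-1/2}$, whereas (ii) with $s\downarrow0$ would give $O(1/n)$.
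\end{example}

\begin{thebibliography}{99}

\bibitem{AW} S.~Athey and S.~Wager. Policy learning with observational data. \emph{Econometrica}, 89(1):133--161, 2021.

\bibitem{AB} J.-Y.~Audibert and O.~Bousquet. Combining PAC-Bayesian and generic chaining bounds. \emph{Journal of Machine Learning Research}, 8:863--889, 2007.

\bibitem{DSLC} M.~Demirer, V.~Syrgkanis, G.~Lewis, and V.~Chernozhukov. Semi-parametric efficient policy learning with continuous actions. In \emph{Advances in Neural Information Processing Systems}, 2019. Numbering follows arXiv:1905.10116.

\bibitem{Dud} R.~M.~Dudley. The sizes of compact subsets of Hilbert space and continuity of Gaussian processes. \emph{Journal of Functional Analysis}, 1(3):290--330, 1967.

\bibitem{FS} D.~J.~Foster and V.~Syrgkanis. Orthogonal statistical learning. \emph{Annals of Statistics}, 51(3):879--908, 2023. arXiv:1901.09036.

\bibitem{GK} E.~Gin\'e and V.~Koltchinskii. Concentration inequalities and asymptotic results for ratio type empirical processes. \emph{Annals of Probability}, 34(3):1143--1216, 2006.

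\bibitem{GZ} E.~Gin\'e and J.~Zinn. Some limit theorems for empirical processes. \emph{Annals of Probability}, 12(4):929--989, 1984.

\bibitem{Hoe} W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, 58:13--30, 1963.

\bibitem{Kol} V.~Koltchinskii. Local Rademacher complexities and oracle inequalities in risk minimization. \emph{Annals of Statistics}, 34(6):2593--2656, 2006.

\bibitem{LHJ} Y.~Li, H.~Han, and K.-S.~Jun. Sign betting for misspecified regression: Variance adaptivity and optimal approximation. arXiv:2610.20903, 2026.

\bibitem{LC} A.~Luedtke and A.~Chambaz. Faster rates for policy learning. arXiv:1704.06431, 2017.

\bibitem{MP} A.~Maurer and M.~Pontil. Empirical Bernstein bounds and sample variance penalization. In \emph{Conference on Learning Theory}, 2009.

\bibitem{Pan} D.~Panchenko. Symmetrization approach to concentration inequalities for empirical processes. \emph{Annals of Probability}, 31(4):2068--2081, 2003.

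\bibitem{Pol} D.~Pollard. \emph{Convergence of Stochastic Processes}. Springer, 1984.

\bibitem{Por} F.~Portier. A uniform relative deviation inequality for VC-subgraph classes. arXiv:2607.11719, 2026.

\bibitem{vdL} L.~van der Laan. A researcher's guide to empirical risk minimization. arXiv:2602.21501, 2026.

\bibitem{VW} A.~van der Vaart and J.~A.~Wellner. A local maximal inequality under uniform entropy. \emph{Electronic Journal of Statistics}, 5:192--203, 2011.

\bibitem{VC} V.~N.~Vapnik and A.~Ya.~Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. \emph{Theory of Probability and Its Applications}, 16(2):264--280, 1971.

\end{thebibliography}

\appendix

\section{Proof of Nuisance Error Lemma}\label{app:nuisance}

\begin{proof}[Proof of Lemma~\ref{lem:nuisance}]
Boundedness of the scores is immediate. Suppress the argument $z$ and put $\zeta=y-\langle\theta_0,\phi\rangle$. The definitions give
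\[
\theta_{DR}-\theta^0_{DR}=(I-\hat\Sigma^{-1}\phi\phi^T)(\hat\theta-\theta_0)+\hat\Sigma^{-1}(\Sigma_0-\hat\Sigma)\Sigma_0^{-1}\phi\,\zeta .
\]
This vector has norm $\lesssim\|\hat\theta-\theta_0\|+\|\hat\Sigma-\Sigma_0\|_{Fro}$, which proves the $L^2$ bound. By \eqref{eq:normal}, its conditional mean given $z$ is $\hat\Sigma^{-1}(\hat\Sigma-\Sigma_0)(\hat\theta-\theta_0)$. Taking the inner product with $\phi(\pi(z),z)$ and applying the Cauchy--Schwarz inequality proves the bias bound.
\end{proof}

\section{Proof of Main Regret Theorem~\ref{thm:main}}\label{app:main}

We begin with a deviation bound for a general class of functions and then apply it to the scores. We use Hoeffding's inequality \cite{Hoe} in the following form. For independent uniform signs $\xi_i$, real numbers $c_i$ and $u>0$,
\[
\Pr\Big[\big|\textstyle\sum_i\xi_ic_i\big|>\sqrt{2u\sum_ic_i^2}\Big]\le2e^{-u}.
\]
For a scale $q>0$ and a confidence parameter $t\ge1$, write
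\[
\eta(q)=\sqrt{(H(q)+t)/n}.
\]

\begin{lemma}[Uniform Bernstein Inequality]\label{lem:bernstein}
Let $\cG$ be a class of functions with values in $[-b,b]$. Suppose that on any $2m$ points, and for every $\epsilon>0$, it has an empirical $L^2$ cover of radius $\epsilon$ and size at most $e^{H(\epsilon)}$. Let $\E_m$ be the average over $m=n/4$ independent copies of $x$. Fix $q>0$ and $t\ge1$. With probability at least $1-12e^{-t}$, every $g\in\cG$ satisfies
\[
|\E_mg-\E g|\lesssim\kappa(q)+(q+\|g\|_2)\,\eta(q)+\eta(q)^2,
\]
with a constant that depends only on $b$.
\end{lemma}

\begin{proof}
Write $\eta=\eta(q)$. Let $\E'_m$ be the average over an independent ghost sample of size $m$, and put
\[
Df=\E_mf-\E'_mf,\qquad \gh{f}^2=\E'_mf^2,\qquad \pool{f}^2=\tfrac12(\E_mf^2+\E'_mf^2).
\]
Generate the two samples by drawing $m$ pairs of independent observations and letting a fair coin decide which member of each pair is the ghost. Condition on the pairs. Then $\pool{\cdot}$ is fixed, and $Df=\sum_i\xi_ic_i$ with $\sum_ic_i^2\le4\pool{f}^2/m$. So for each fixed $f$, except with probability $2e^{-u}$,
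\begin{equation}\label{eq:hoef}
|Df|\le6\pool{f}\sqrt{u/n}.
\end{equation}

For $j\ge0$ let $q_j=2^{-j}q$. Let $N_j$ be a $q_j$-cover of $\cG$ in $\pool{\cdot}$ with at most $e^{H(q_j)}$ elements, truncated to $[-b,b]$. Apply \eqref{eq:hoef}
\begin{itemize}
\item to $f$ and to $f^2$ for each $f\in N_0$, with $u=H(q)+t$;
\item to $f-f'$ for each $f\in N_j$, $f'\in N_{j-1}$ and $j\ge1$, with $u=2H(q_j)+j+t$.
\end{itemize}
The total failure probability is at most $4e^{-t}+2\sum_{j\ge1}e^{-j-t}\le6e^{-t}$. Suppose that all these inequalities hold. Take any $g\in\cG$, and let $g_j\in N_j$ be within distance $q_j$ of $g$.

\emph{The chain.} Given $\alpha\in(0,q]$, let $J\ge0$ be the least index with $q_J\le4\alpha$. Since $|D(g-g_J)|\le2\pool{g-g_J}\le8\alpha$ and $\pool{g_j-g_{j-1}}\le3q_j$,
\[
|D(g-g_0)|\le8\alpha+18\sum_{j=1}^Jq_j\sqrt{\frac{2H(q_j)+j+t}{n}} .
\]
For $1\le j\le J$ we have $q_{j+1}>\alpha$ and $q_j\sqrt{H(q_j)}\le2\int_{q_{j+1}}^{q_j}\sqrt{H(\epsilon)}\,d\epsilon$. Also $\sum_jq_j\sqrt{j+t}\lesssim q\sqrt t$. Taking the infimum over $\alpha$ gives
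\[
|D(g-g_0)|\lesssim\kappa(q)+q\eta .
\]

\emph{The coarsest cover.} Since $\pool{g_0^2}\le b\pool{g_0}$, inequality \eqref{eq:hoef} for $g_0^2$ gives
\[
\pool{g_0}^2=\gh{g_0}^2+\tfrac12D(g_0^2)\le\gh{g_0}^2+3b\eta\pool{g_0}.
\]
Hence $\pool{g_0}\le\gh{g_0}+3b\eta\le\gh{g}+\sqrt2\,q+3b\eta$. Insert this in $|Dg_0|\le6\eta\pool{g_0}$ and add the bound for the chain. We conclude that, with probability at least $1-6e^{-t}$,
\begin{equation}\label{eq:double}
|Dg|\lesssim\kappa(q)+(q+\gh{g})\,\eta+\eta^2\qquad\text{for all }g\in\cG .
\end{equation}

\emph{Removing the ghost.} By Markov's inequality, with probability at least $1-12e^{-t}$ the real sample is such that \eqref{eq:double} has conditional probability greater than $1/2$. Fix such a sample and any $g\in\cG$. By the Markov and Chebyshev inequalities, each of
\[
\gh{g}\le2\|g\|_2,\qquad |\E'_mg-\E g|\le2\|g\|_2/\sqrt m
\]
fails with probability at most $1/4$. So some ghost sample satisfies both of them as well as \eqref{eq:double}. Since $2/\sqrt m\le4\eta$, the lemma follows from $\E_mg-\E g=Dg+(\E'_mg-\E g)$.
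\end{proof}

We now return to the policy learning problem.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Condition on $S_1$. Since $M\lesssim1$, both parts are trivial if $H(s)>n$. So assume $H(s)\le n$. Then \eqref{eq:kappa} gives
\begin{equation}\label{eq:absorb}
q\,\eta(q)\le\kappa(q)+q\sqrt{t/n}\qquad\text{for all }q\ge s .
\end{equation}

Let $g_\pi=v_{DR}(\cdot;\pi_*)-v_{DR}(\cdot;\pi)$ and $\rho=\max\{\|g_{\pi_1}\|_2,\|g_{\pi_2}\|_2\}$, so that $\rho\le2r$. The class $\{g_\pi\}$ is bounded and has the same covering numbers as $\cF_\Pi$. Listing $2m$ points twice gives $n$ points with the same empirical norm, so Lemma~\ref{lem:bernstein} applies to this class.

\emph{Two comparisons.} Because $\pi_*\in\Pi$, we have $\Ev g_{\pi_1}\le0$. Because $\pi_1\in\Pi_2$, we have $\Et g_{\pi_2}\le\Et g_{\pi_1}$. Therefore
\[
\E g_{\pi_1}\le(\E-\Ev)g_{\pi_1},\qquad
\E g_{\pi_2}\le\E g_{\pi_1}+(\E-\Et)(g_{\pi_2}-g_{\pi_1}).
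\]
Lemma~\ref{lem:nuisance} gives $|R(\pi)-\E g_\pi|\lesssim\chi^2$ for all $\pi$. Applying Lemma~\ref{lem:bernstein} to both samples, we find that for each $q>0$ and $t\ge1$, with probability at least $1-24e^{-t}$,
\begin{equation}\label{eq:basic}
M\lesssim\kappa(q)+(q+\rho)\,\eta(q)+\eta(q)^2+\chi^2 .
\end{equation}

\emph{Two scales.} Put $t_0=\log(96/\delta)\lesssim\log(1/\delta)$. We claim that for $1\le t\le t_0$, with probability at least $1-48e^{-t}$,
\begin{equation}\label{eq:claim}
M\lesssim\kappa(s)+s\,\eta(s)+\eta(s)^2+\chi^2 .
\end{equation}
If $r\le s$, this is \eqref{eq:basic} at $q=s$. If $r>s$, work on the event that \eqref{eq:basic} holds at both $q=r$ and $q=s$. At $q=r$, the bounds $\rho\le2r$, \eqref{eq:absorb} and $\eta(r)\le\eta(s)$ give
\[
M\le C\Big(\kappa(r)+r\sqrt{\log(1/\delta)/n}\Big)+C\big(\eta(s)^2+\chi^2\big)
\]
for some $C=C(B)$. Set $K=2C$, so that the first term is at most $\epsilon_n/2$. There are two cases.
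\begin{itemize}
\item If $M>\epsilon_n$, then $M\le2C(\eta(s)^2+\chi^2)$, which implies \eqref{eq:claim}.
\item If $M\le\epsilon_n$, then $\pi_*,\pi_1,\pi_2\in\Pi_*(\epsilon_n)$. For $k=1,2$, the oracle difference $v^0_{DR}(\cdot;\pi_*)-v^0_{DR}(\cdot;\pi_k)$ then has variance at most $s^2$ and mean $R(\pi_k)\in[0,M]$. Lemma~\ref{lem:nuisance} and $M\lesssim1$ give $\rho\lesssim s+\chi+\sqrt M$. Insert this in \eqref{eq:basic} at $q=s$ and use $2\chi\eta(s)\le\chi^2+\eta(s)^2$:
\[
M\lesssim\kappa(s)+s\,\eta(s)+\eta(s)^2+\chi^2+\sqrt M\,\eta(s).
\]
Since $c\sqrt M\,\eta(s)\le M/2+c^2\eta(s)^2/2$ for any constant $c$, this implies \eqref{eq:claim}.
\end{itemize}
Part (i) follows from \eqref{eq:claim} at $t=t_0$, together with \eqref{eq:absorb}.

\emph{Expectation.} Let $T$ be the right side of (ii). For $t>t_0$, the hypothesis $s^2\ge\delta r^2$ gives $\rho\le2r\le2se^{t/2}$. Use \eqref{eq:basic} at $q=s$ for these $t$, and \eqref{eq:claim} for $t\le t_0$. With \eqref{eq:absorb}, we obtain a constant $C'=C'(B)$ such that
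\[
\Pr\big[M>C'te^{t/2}\,T\mid S_1\big]\le48e^{-t}\qquad\text{for all }t\ge1 .
\]
Summing over integers $t$ gives $\E[M\mid S_1]\lesssim T\sum_{t\ge1}te^{-t/2}\lesssim T$, which is (ii).
\end{proof}

\end{document}
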